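# How Many Periods Does Nash Equilibrium Learning Take without Information Exchange?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone games with $N$ players, $m$ decision variables per player, and third-order smooth costs. Each player observes only noisy values of its own cost. Learning proceeds in periods of $\ell$ plays, and players react to their observations only between periods. We determine how many periods are needed as $\ell\to\infty$. The worst-case error can be driven to zero if and only if there are at least $N$ periods. The optimal mean squared error $O(\ell^{-2/3})$ requires, and is attained with, $N\log_2m+O(N)$ periods, whereas a center that sees all observations needs $\log_2(Nm)+O(1)$. Imitating the center is therefore not optimal. Our algorithm avoids the extra $N\log_2N$ periods by guessing the equilibrium strategies on a small directed multicut of the unknown influence graph.

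## 1 Introduction

In many non-cooperative games, a player knows neither its cost function nor the decisions of its rivals. It has to find its equilibrium strategy from the costs that it incurs. For strongly monotone games, Bravo, Leslie and Mertikopoulos [1] obtained a mean squared error of $O(T^{-1/3})$ after $T$ plays. Later work improved the exponent to $1/2$ [2, 3]. These methods update the strategies after every play.

Li, Sheng, Peng and Wang [4] group the plays into periods. In their stochastic distributed learning algorithm (SDL), the players run a batch of perturbation experiments and update at its end. For third-order smooth costs and batches of order $n^p$, they bound the error after $n$ periods by $O(n^{-(p+1)/2})$ if $p\le1$, and by $O(n^{-1})$ if $p>1$. Beyond a certain size, larger batches no longer improve the bound. This raises the question studied here: **if plays are plentiful, how many periods are unavoidable without information exchange?**

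The closest results concern a single decision maker. The optimal squared error under third-order smoothness is then of order $T^{-2/3}$, even with full adaptivity [5]. Belitser, Ghosal and van Zanten [6] attain the optimal rate in finitely many stages by repeatedly fitting a local polynomial. Duchi, Ruan and Yun [7] give upper and lower bounds for batched convex optimization under weaker smoothness. For games, rounds have been counted when a server distributes the players' strategies [8]. We know of no earlier determination of the number of periods when each player sees only its own noisy cost.

We borrow several ideas. Repeated localization comes from [6], and nested hard instances appear in [7]. Signaling through payoffs is familiar from multiplayer bandits [9]. Propagation delay is a standard source of lower bounds in network optimization and graphical games [10, 11]. Our graph lemma is Gupta's argument for directed multicut [12]; see also [13]. The new step is to use multicuts to exchange periods for parallel experiments.

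We make three contributions.

- We show that exactly $N$ periods are needed for uniformly consistent learning.
- We give an algorithm with error $O(\ell^{-2/3})$ in $N(\lceil\log_2m\rceil+19)$ periods. All its plays are feasible, and the equilibrium may lie on the boundary. In terms of total plays, its error is $O(T^{-2/3})$ with a number of periods independent of $T$. The guarantee in [4] is $O(T^{-1/2})$ with at least order $\sqrt T$ periods.
- We prove that every algorithm with error $O(\ell^{-2/3})$ needs at least $N\log_2(2+m/6)$ periods. For every $n\ge13N$, we also determine the best error exponent after $n$ periods up to an absolute constant factor.

Section 2 sets up the model. Section 3 develops and analyzes the algorithm. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^m$ to minimize $f_i(x_i,x_{-i})$. Write $X=\prod_iX_i$. For a set $A$ of players, the subscript $A$ selects their blocks. In a *play* of a profile $x\in X$, player $i$ observes $f_i(x)+\xi_i$, where $\xi_i$ is noise.

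**Definition 2.1.** An *$(n,\ell)$-algorithm without information exchange* runs for $n$ periods of at most $\ell$ plays each. At the start of a period, each player fixes its actions for all plays of that period, using only its own earlier observations and a random seed. After period $n$, player $i$ outputs $\widehat x_i$ from its own observations and the seed.

**Remark 2.2.** The players know their indices, the timetable, the strategy sets, and the constants in the assumptions below. The seed may be shared, although our algorithm uses none. SDL has this period structure. In any such algorithm, a player's actions carry information to those whose costs they affect. Our algorithm uses this effect deliberately, and our lower bound allows every use of it.

**Example 2.3** (A chain of followers). Let $f_1=\|x_1-\theta\|^2$ with $\theta$ unknown, and let $f_i=\|x_i-x_{i-1}/2\|^2$ for $i\ge2$. Player 1 can estimate $\theta$ in period 1, but player 2 cannot notice the result before period 2. Player $N$ learns nothing about its equilibrium strategy before period $N$, however large $\ell$ is.

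### 2.2 Assumptions

**Assumption 2.4.** For each player $i$:

(a) $X_i$ is compact and convex, lies in the unit ball, and contains $0$ in its interior;

(b) $f_i$ is three times continuously differentiable, and its partial derivatives of orders one to three are bounded by $K$ on $X$;

(c) given the seed and all earlier periods, the noise vectors of the plays in a period are independent, and $\xi_i$ has mean zero and variance at most $\sigma^2$.

The noises of different players in the same play may be correlated. Put $\phi_i=\nabla_{x_i}f_i$ and $\phi=(\phi_1,\dots,\phi_N)$.

**Assumption 2.5.** For all $x,x'\in X$, we have $\langle\phi(x)-\phi(x'),x-x'\rangle\ge\mu\|x-x'\|^2$.

We say that $y^*\in Y$ solves $\mathrm{VI}(\Phi,Y)$ if $\langle\Phi(y^*),y-y^*\rangle\ge0$ for all $y\in Y$. A continuous strongly monotone map on a compact convex set has exactly one solution. The Nash equilibrium $x^*$ is the solution of $\mathrm{VI}(\phi,X)$ [14]. Since $X$ is a product, $x_A^*$ solves $\mathrm{VI}(\phi_A(\cdot,x^*_{A^c}),X_A)$ for every $A$.

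Fix $X$, $\mu>0$, $\sigma>0$ and $K\ge7\mu$. The last inequality is used only in the lower bound. Define

$$
\mathcal E(n,\ell)=\inf\sup\mathbb E\|\widehat x-x^*\|^2,\qquad
n^*=\min\{n:\mathcal E(n,\ell)=O(\ell^{-2/3})\}.
$$

The infimum is over $(n,\ell)$-algorithms, and the supremum is over games and noises satisfying the assumptions.

Throughout, $\ell\to\infty$. Implied constants in errors and numbers of plays may depend on $X,N,m,n,\mu,K,\sigma$, but not on the game. In particular, the players know them. Implied constants in numbers of periods are absolute. Unmarked norms are Euclidean.

## 3 Stochastic Learning

The algorithm maintains a list of *candidates*. A candidate is a profile $c\in X$ with a public label, of which player $i$ knows the block $c_i$. We show how to take measurements at a candidate, how to improve it, and how to select from a list. The scales $r$ and $\varepsilon$ below will be of the order of fixed negative powers of $\ell$.

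### 3.1 Gradient Readings and Relays

Choose $\lambda>0$ so that $z_0=0$ and $z_a=\lambda e_a$, $1\le a\le m$, lie in every $X_i$. For $h\in[0,1]$, let $x[j,a,h]\in X$ be the profile obtained from $x$ by replacing $x_j$ with $x_j+h(z_a-x_j)$.

**Lemma 3.1.** *Suppose each player knows its block of $x\in X$, and let $0<\varepsilon\le1$. Within one period, every player $i$ can obtain an estimate $g_i\in[-K,K]^m$ with either of the following guarantees, conditional on the past:*

*(a) $\mathbb E\|g-\phi(x)\|^2=O(\varepsilon^2)$, using $O(\varepsilon^{-3})$ plays;*

*(b) $\|g-\phi(x)\|_\infty\le\varepsilon$ with probability $1-O(\ell^{-3})$, using $O(\varepsilon^{-3}\log\ell)$ plays.*

*Proof.* The players take turns. For $0\le a\le m$, let $q(s)=f_i(x[i,a,s])$, and put $h=\sqrt\varepsilon/2$. Taylor's formula gives

$$
\frac{-3q(0)+4q(h)-q(2h)}{2h}=\langle\phi_i(x),z_a-x_i\rangle+O(\varepsilon).
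$$

Estimate each value of $q$ by averaging $\lceil\varepsilon^{-3}\rceil$ plays. The quotient then has variance $O(\varepsilon^3/h^2)=O(\varepsilon^2)$. Subtract the quotient for $a=0$, divide by $\lambda$, and clip to $[-K,K]$. This estimates coordinate $a$ of $\phi_i(x)$ and proves (a).

Now apply (a) with a small constant multiple of $\varepsilon$. By Chebyshev's inequality, each coordinate is within $\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality, coordinatewise medians of $\lceil24\ln\ell\rceil$ copies satisfy (b). ∎

We call the estimate in (b) an *$\varepsilon$-reading*. An algorithm takes at most $n\ell$ readings, so all of them are accurate except with probability $O(\ell^{-2})$. **We argue on this event until the end of the proof of Theorem 3.7.** Off the event, a player that cannot complete a computation uses zero as its result. The timetable is fixed in advance, and all plays remain feasible.

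A *switch of player $j$* is an ordered pair of profiles that agree outside block $j$, where each player knows its own blocks. Given a family of switches, take $\varepsilon$-readings at both ends of each one. Player $i\ne j$ *hears* $j$ if its two readings on some switch of $j$ differ by more than $4\varepsilon$ in $\|\cdot\|_\infty$. The *hearing graph* $G$ has an arc $j\to i$ exactly in this case. If $i$ does not hear $j$, then

$$
\|\phi_i(x)-\phi_i(x')\|_\infty\le6\varepsilon
\quad\text{for every switch }(x,x')\text{ of }j\text{ in the family}.\tag{1}
$$

**Lemma 3.2.** *Suppose a family of $s$ switches has been read, and each player has a message of $b$ bits. After $D$ further periods of $O(sb\,\varepsilon^{-3}\log\ell)$ plays, player $i$ holds exactly the messages of the players $j$ with $\operatorname{dist}_G(j,i)\le D$.*

*Proof.* To send a bit, player $j$ selects the corresponding end of each of its switches, and a new reading is taken there. The other players need not know the bit, because their blocks are the same at both ends.

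Suppose $i$ hears $j$ on one of these switches. Its new reading is within $2\varepsilon$ of the stored reading at the selected end, and more than $2\varepsilon$ from the other one. Hence $i$ recovers the bit.

In each period, every player sends a table of all messages it holds. The table has $N(b+1)$ bits, including flags for empty entries. Each message thus advances one arc per period. ∎

### 3.2 Newton Steps with Guesses

Relaying to all reachable players can take $N-1$ periods. We shorten the relay by fixing the strategies of a few players at guessed values.

**Definition 3.3.** Let $G$ be a directed graph and $S$ a set of vertices. For $i\notin S$, let $A_i$ be the set of vertices that reach $i$ in $G-S$, including $i$. We call $S$ a *$D$-cut* if, for every $i\notin S$, we have $\operatorname{dist}_G(j,i)\le D$ whenever $j$ belongs to $A_i$ or has an arc into $A_i$.

The empty set is always an $(N-1)$-cut. The next lemma shows that reducing $D$ by a constant factor costs only a constant number of vertices. Its proof is the charging argument of [12].

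**Lemma 3.4.** *For every integer $p\ge1$, every directed graph on $N$ vertices has a $3p$-cut of size at most $2N^2/p^2$.*

*Proof.* Start with $S=\emptyset$. Suppose $u$ reaches $v$ in $G-S$ although $\operatorname{dist}_G(u,v)\ge3p$. Call $\operatorname{dist}_G(u,y)$ the level of $y$. Levels increase by at most one along an arc. Let $H$ be the set of vertices on walks from $u$ to $v$ in $G-S$, and let $H_t$ be its part at level $t$.

Choose a smallest set $H_s$ among the nonempty sets $H_p,\dots,H_{2p-1}$, and add it to $S$. Charge $1/p$ to every vertex in these $p$ sets. The charges sum to at least $|H_s|$.

Consider a charged vertex $y$. The walks below are taken in $G-S$ before the deletion.

- If $y$ has level at least $s$, a walk from $u$ to $y$ provides an ancestor of $y$ at each level $0,\dots,p-1$. Every walk from one of these ancestors to $y$ stays in $H$ and meets $H_s$. Thus $y$ loses at least $p$ ancestors.
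- If $y$ has level less than $s$, a walk from $y$ to $v$ provides a descendant at each level $2p,\dots,3p-1$. For the same reason, $y$ loses these $p$ descendants.

Here a deleted vertex has no ancestors or descendants. Each vertex is therefore charged at most $2N/p$ times, and $|S|\le2N^2/p^2$.

When the process stops, every member of $A_i$ is within distance $3p-1$ of $i$. Its in-neighbors are within distance $3p$. ∎

A *Newton step* at a candidate $c$, with scale $r$ and depth $D$, proceeds as follows.

1. In one period, take $r^2$-readings at $c$ and at both ends of the switches $(c[j,0,r],c[j,a,r])$, for all $j$ and $1\le a\le m$. Let $g$ be the reading at $c$, and let $G$ be the hearing graph.
2. Player $i$ forms $m\times m$ matrices $J_{ij}$. Column $a$ is its reading at $c[j,a,r]$ minus its reading at $c[j,0,r]$, divided by $\lambda r$. It resets $J_{ij}=0$ if $j\ne i$ and it does not hear $j$.
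3. The message of player $i$ contains the list of players it hears, together with $c_i$, $g_i$ and $(J_{ij})_j$ rounded to the nearest multiples of $1/\ell$. The messages are relayed for $D$ periods.

With bars denoting rounded values, the messages define the affine map

$$
\psi(x)=\bar g+\bar J(x-\bar c).
$$

A *guess* is a public pair $(S,u)$, where $S$ is a set of players and $u\in X_S$. It produces a new candidate $c^+$. A player $i\in S$ sets $c_i^+=u_i$. A player $i\notin S$ solves $\mathrm{VI}(\psi_{A_i},X_{A_i})$ with $x_S=u$ fixed, and takes its own block of the solution. It uses $0$ if it lacks the necessary messages. The plays of the step do not depend on the guess, so one step serves any number of guesses.

**Proposition 3.5.** *A Newton step takes $D+1$ periods of $O(r^{-6}\log^2\ell)$ plays. If $S$ is a $D$-cut of $G$, then, for large $\ell$,*

$$
\|c^+-x^*\|=O\Big(\|g-\phi(c)\|+r\|c-x^*\|+\|c-x^*\|^2+\|u-x_S^*\|+\ell^{-1}\Big).\tag{2}
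$$

*This remains true if the reading $g$ is replaced by any other estimate in $[-K,K]^{Nm}$.*

*Proof.* The second derivatives of $\phi$ are bounded, so

$$
\phi_i(c[j,a,r])-\phi_i(c[j,0,r])=\lambda r\,\partial_{x_{j,a}}\phi_i(c)+O(r^2).
$$

Reading errors change the entries of $J$ by $O(r)$. The entries that are reset to zero have size at most $4r/\lambda$. Therefore $\|\bar J-\nabla\phi(c)\|=O(r+\ell^{-1})$.

In particular, $\bar J$ is bounded and the messages have $O(\log\ell)$ bits, so Lemma 3.2 gives the number of plays. Moreover, $\psi$ is $\mu/2$-strongly monotone for large $\ell$. By Taylor's formula,

$$
\|\psi(x^*)-\phi(x^*)\|=O\big(\|g-\phi(c)\|+r\|c-x^*\|+\|c-x^*\|^2+\ell^{-1}\big).\tag{3}
$$

Let $I=S^c$, and let $v$ solve $\mathrm{VI}(\psi_I(\cdot,u),X_I)$. For $i\in I$, the map $\psi_{A_i}$ depends only on the blocks of $A_i$ and of its in-neighbors in $S$. Hence $v_{A_i}$ is the unique solution of the problem assigned to $i$. Because $S$ is a $D$-cut, player $i$ holds the messages of all these players. It finds $A_i$ by tracing their lists backwards. Consequently $c^+=(v,u)$.

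The variational inequalities for $v$ and $x_I^*$ give

$$
\frac\mu2\|v-x_I^*\|^2
\le\langle\psi_I(v,u)-\psi_I(x_I^*,u),v-x_I^*\rangle
\le\langle\phi_I(x^*)-\psi_I(x_I^*,u),v-x_I^*\rangle.
$$

Thus $\frac\mu2\|v-x_I^*\|\le\|\phi(x^*)-\psi(x^*)\|+\|\bar J\|\,\|u-x_S^*\|$. Together with (3), this proves (2). ∎

### 3.3 Candidate Selection

Trying many guesses produces a list containing a good candidate, but nobody knows its label. Since influence may be one-way, the players may be unable to agree on a label. The next result shows that agreement is unnecessary.

**Proposition 3.6.** *Let $(c^\omega)_{\omega\in\Omega}$ be a list of candidates, one of which is within $C_0r$ of $x^*$, where $C_0$ is a known constant. In $N$ periods of $O(|\Omega|^3r^{-3}\log\ell)$ plays, the players can form a single candidate $c$ with $\|c-x^*\|=O(r)$.*

*Proof.* For each pair $\omega,\omega'$, consider the $2^N$ profiles that take each block from $c^\omega$ or $c^{\omega'}$. Use as switches all pairs of these profiles that differ in the choice for one player. There are $O(|\Omega|^2)$ switches. In the first period, take $r$-readings at their ends, and let $g^\omega$ be a reading at $c^\omega$.

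Write $\Pi$ for Euclidean projection. Player $i$ *objects* to $\omega$ if

$$
\|c_i^\omega-\Pi_{X_i}(c_i^\omega-g_i^\omega)\|>C_1r.
$$

Let $\omega^*$ label a candidate within $C_0r$ of $x^*$. The map $x\mapsto x-\Pi_X(x-\phi(x))$ is Lipschitz and vanishes at $x^*$. We can therefore fix $C_1$ so that nobody objects to $\omega^*$.

Relay the lists of objections, which have $|\Omega|$ bits, for $N-1$ periods. Lemma 3.2 gives the stated number of plays. Each player $i$ takes the first label $\omega$ against which it holds no objection, its own included, and sets $c_i=c_i^\omega$.

Fix $i$ and its label $\omega$. Let $A$ be the set of players that reach $i$ in the hearing graph, including $i$. No member of $A$ objects to $\omega$, and no member hears a player outside $A$. Starting from $c^\omega$, move the players outside $A$, one at a time, to their blocks of $c^{\omega^*}$. By (1), this changes $\phi_A$ by $O(r)$. Moving them on to $x^*_{A^c}$ changes it by another $O(r)$.

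Put $\Phi=\phi_A(\cdot,x^*_{A^c})$ and $y=c_A^\omega$. We have shown that $\|\Phi(y)-g_A^\omega\|=O(r)$. The absence of objections then implies that

$$
e=y-\Pi_{X_A}(y-\Phi(y))
$$

has norm $O(r)$.

We finish with the standard residual bound [14]. The projection inequality and the variational inequality for $x_A^*$ give

$$
\langle\Phi(y)-\Phi(x_A^*)-e,\;y-x_A^*-e\rangle\le0.
$$

If $L$ is a Lipschitz constant of $\phi$, it follows that $\mu\|y-x_A^*\|\le(1+L)\|e\|$. Hence $\|c_i-x_i^*\|=O(r)$ for every $i$. ∎

### 3.4 Distributed Learning Algorithm

Let $M=\lceil\log_2m\rceil$ and $k_0=\lceil\log_2N\rceil$. For integers $k$, put

$$
r_k=\ell^{-2^{-k-M-7}},\qquad p_k=\lceil N(3/4)^k\rceil,\qquad w_k=2(16/9)^k.
$$

Then $r_{k-1}=r_k^2$, $r_0\ge\ell^{-1/(128m)}$ and $r_{-M-4}=\ell^{-1/8}$. All nets below are public and lie in the sets they cover. A $\delta$-net in dimension $d$ is chosen with $O(\delta^{-d})$ points.

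> **Algorithm 1: Distributed Newton Learning with Guesses**
>
> 1. **Branch.** Start with an $r_{k_0}$-net of $X$ as the list. For $k=k_0,k_0-1,\dots,1$, run Newton steps with scale $r_k$ and depth $3p_k$ at all candidates, in the same periods. Replace each candidate by the results of all guesses $(S,u)$ with $|S|\le w_k$ and $u$ in an $r_k^2$-net of $X_S$.
> 2. **Select.** Apply Proposition 3.6 with scale $r_0$.
> 3. **Refine.** For $k=0,-1,\dots,-M-4$, run a Newton step with scale $r_k$, depth $N-1$ and $S=\emptyset$.
> 4. **Finish.** Run one more Newton step with scale $\ell^{-1/8}$, depth $N-1$ and $S=\emptyset$. This time, obtain $g$ from Lemma 3.1(a), with $\varepsilon$ of order $\ell^{-1/3}$ and at most $\ell/2$ plays. Output the resulting candidate.

The schedule balances two geometric series. At coarse scales, guesses are cheap, so large cuts and short relays are affordable. At finer scales, the cuts shrink and the relays lengthen.

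**Theorem 3.7.** *Suppose Assumptions 2.4 and 2.5 hold. Then:*

*(a) $\mathcal E(N,\ell)=O(\ell^{-2/(3Nm+4)})$;*

*(b) $\mathcal E(qN,\ell)=O(\ell^{-2^{q-M-19}})$ for integers $13\le q\le M+18$;*

*(c) $\mathcal E((M+19)N,\ell)=O(\ell^{-2/3})$.*

*Proof.* For (a), apply Proposition 3.6 to an $r$-net of $X$, with $r=\ell^{-1/(3Nm+4)}$. Each period uses $O(r^{-3Nm-3}\log\ell)=o(\ell)$ plays, and the squared error is $O(r^2)$. For (b) and (c), we analyze Algorithm 1.

*Accuracy of the list.* We claim that, before branching step $k$, some candidate is within $O(r_k)$ of $x^*$. This holds for $k=k_0$. By Lemma 3.4, the hearing graph at such a candidate has a $3p_k$-cut $S$ with $|S|\le2N^2/p_k^2\le w_k$. One of the guesses uses this $S$ and has $\|u-x_S^*\|\le r_k^2$. By (2), its result is within $O(r_k^2)=O(r_{k-1})$ of $x^*$. The claim follows by induction, and the selected candidate has error $O(r_0)$.

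*Size of the list.* The initial list has size $O(r_{k_0}^{-Nm})=O(r_0^{-m})$. Step $k$ multiplies the size by

$$
O(r_k^{-2mw_k})=O\big(r_0^{-4m(8/9)^k}\big).
$$

Since $\sum_{k\ge1}(8/9)^k=8$, every list has size $O(r_0^{-33m})$.

*Plays per period.* Branching uses $O(r_0^{-33m-3}\log^2\ell)$ plays per period, and selection uses $O(r_0^{-99m-3}\log\ell)$. Both are $O(\ell^{102/128}\log^2\ell)$. The remaining Newton steps use $O(\ell^{3/4}\log^2\ell)$ plays per period, apart from the final estimate of $g$. Every period therefore fits within $\ell$ plays for large $\ell$.

*Number of periods.* Since $k_0\le3N/4$, branching takes

$$
\sum_{k=1}^{k_0}(1+3p_k)\le4k_0+9N\le12N
$$

periods. Selection, the $M+5$ refinement steps, and the final step take $N$ periods each. The total is at most $(M+19)N$.

*Final error.* By (2), the error after $j$ refinement steps is $O(r_{-j})$. Stopping at $j=q-13$ gives the bound in (b). After all refinement steps, $\|c-x^*\|=O(\ell^{-1/4})$. One more application of (2) yields

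$$
\|\widehat x-x^*\|=O\big(\|g-\phi(c)\|+\ell^{-3/8}\big).
$$

Lemma 3.1(a) gives $\mathbb E\|g-\phi(c)\|^2=O(\ell^{-2/3})$, which is the bound in (c).

Finally, $X$ is bounded. In each of the three cases, the event that some reading is inaccurate adds only $O(\ell^{-2})$ to the mean squared error. ∎

## 4 Lower Bound

We close the chain of Example 2.3 into a cycle by adding nested bumps to the cost of player 1. A bump is visible only when player $N$ acts near the right point. That point is determined by the previous bump, so the information must travel around the cycle once for each bump.

**Theorem 4.1.** *Let*

$$
\alpha_j=\min\Big\{\frac13,\frac{2^{j+1}-2}{m+6}\Big\},\qquad k=\lfloor n/N\rfloor.
$$

*There is a constant $c_0>0$, independent of $\ell$, such that $\mathcal E(n,\ell)\ge c_0\,\ell^{-2\alpha_k}$.*

*Proof.* Let all noises be independent Gaussian variables with mean zero and variance $\sigma^2$.

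*The random game.* For a small constant $\eta_0\in(0,1)$, put

$$
\eta_{j+1}=\eta_j^{m+1},\qquad h_j=\ell^{-\alpha_j/2},\qquad \varepsilon_j=\eta_jh_j^2.
$$

Draw $\theta_0,\dots,\theta_k$ independently and uniformly from $[-1,1]^m$. Set $y_0=0$ and $y_{j+1}=y_j+\varepsilon_j\theta_j$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^m$ and vanishes outside $[-1,1]^m$. Define

$$
b_j(x)=\varepsilon_j\langle\theta_j,x_1-y_j\rangle\,
\chi\Big(\frac{x_1-y_j}{h_j}\Big)\,
\chi\Big(\frac{2^{N-1}x_N-y_j}{h_j}\Big),
$$

$$
f_1(x)=2\mu\|x_1\|^2-4\mu\sum_{j=0}^kb_j(x),\qquad
f_i(x)=2\mu\|x_i-x_{i-1}/2\|^2\quad(i\ge2).
$$

Without the bumps, the game is $2\mu$-strongly monotone, and its partial derivatives are bounded by $6\mu$ on $X$. For $0\le s\le3$, the derivatives of $b_j$ of order $s$ are $O(\eta_jh_j^{3-s})$. Since $h_j\le1$, the assumptions hold for all $\ell$ once $\eta_0$ is small.

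For small $\eta_0$, the profile $x_i^*=2^{1-i}y_{k+1}$ lies in $X$. Also, for every $j\le k$,

$$
\|y_{k+1}-y_j\|_\infty\le h_j^2\sum_{s=j}^k\eta_s<h_j/2.
$$

All cutoff factors therefore equal $1$ near $x^*$. It follows that $\phi(x^*)=0$, so $x^*$ is the equilibrium.

*An auxiliary experiment.* Fix an algorithm. Let $P$ be the joint law of the $\theta_j$, the seed, and all observations. Let $Q$ be their law when the cost of player 1 in period $t$ includes only the bumps $b_j$ with $jN<t$. In both experiments, $x^*$ is the profile defined above.

In the auxiliary experiment, regard every observation as a function of the $\theta_j$, the seed, and the noises. We claim that, for $0\le j\le k$,

$$
\text{the observations of player }i\text{ in periods }t<jN+i\text{ do not depend on }\theta_j,\dots,\theta_k.\tag{4}
$$

Up to period $jN$, only the bumps $b_0,\dots,b_{j-1}$ can be present. Hence no observation in those periods depends on $\theta_j,\dots,\theta_k$, which settles $i=1$. For $i\ge2$, an observation of player $i$ in period $t$ is determined by the noise, the seed, and the earlier observations of players $i$ and $i-1$. Induction on $i$, and then on $t$, proves (4).

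Since $n<(k+1)N$, the output $\widehat x_N$ does not depend on $\theta_k$ in this experiment. Condition on the seed, the noises and the other $\theta_j$. The first coordinate of $x_N^*$ is then uniform on an interval of half-length $2^{1-N}\varepsilon_k$. Therefore

$$
Q\big(\|\widehat x-x^*\|\ge2^{-N}\varepsilon_k\big)\ge\tfrac12.\tag{5}
$$

*Comparison of the experiments.* Let $j\ge1$, and consider a play $x$ in a period $t\le jN$ of the auxiliary experiment. By (4), applied with $j-1$, the action $x_N$ does not depend on $\theta_{j-1}$. As $\theta_{j-1}$ varies, $y_j$ is uniform on a cube of half-width $\varepsilon_{j-1}$. The second cutoff in $b_j$ thus gives

$$
\mathbb E_Q\,b_j(x)^2\le m^2\eta_j^2h_j^6\min\{1,(h_j/\varepsilon_{j-1})^m\}.
$$

If $\alpha_j=1/3$, then $\ell h_j^6=1$. Otherwise, the exponent of $\ell$ in $\ell h_j^6(h_j/h_{j-1}^2)^m$ is

$$
1-\tfrac12(m+6)\alpha_j+m\alpha_{j-1}\le1-(2^j-1)+(2^j-2)=0.
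$$

In both cases, $\ell\,\mathbb E_Q\,b_j(x)^2\le m^2\eta_j^2\eta_{j-1}^{-m}\le m^2\eta_0$.

Write $x^{t,s}$ for play $s$ of period $t$. The chain rule for relative entropy and the Cauchy–Schwarz inequality give

$$
\mathrm{KL}(Q\|P)=\frac{8\mu^2}{\sigma^2}\sum_{t,s}\mathbb E_Q\Big(\sum_{j\le k:\,jN\ge t}b_j(x^{t,s})\Big)^2
\le\frac{8\mu^2nk^2m^2}{\sigma^2}\,\eta_0.
$$

Choose $\eta_0$ so that this is at most $1/8$. By Pinsker's inequality, the event in (5) has $P$-probability at least $1/4$. Hence

$$
\mathbb E_P\|\widehat x-x^*\|^2\ge4^{-N-1}\eta_k^2\,\ell^{-2\alpha_k}.
$$

The worst-case error is at least this average. ∎

The proof never uses feasibility of the plays. It therefore also covers algorithms such as SDL, whose perturbations may leave $X$. Combining the two theorems answers the question of the introduction.

**Corollary 4.2.** *For all $N,m\ge1$, the following statements hold.*

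*(a) $\mathcal E(n,\ell)\to0$ as $\ell\to\infty$ if and only if $n\ge N$.*

*(b) No fixed number of periods gives error $o(\ell^{-2/3})$, and*

$$
N\log_2(2+m/6)\;\le\;n^*\;\le\;N(\lceil\log_2m\rceil+19).
$$

*(c) If $n\ge13N$ and $k=\lfloor n/N\rfloor$, there are constants $c_0,C>0$ such that*

$$
c_0\,\ell^{-\min\{2/3,\;2^{k+2}/m\}}\le\mathcal E(n,\ell)\le C\,\ell^{-\min\{2/3,\;2^{k-20}/m\}}.
$$

*Proof.* The upper bounds follow from Theorem 3.7, since $2^M\le2m$. For the lower bounds, apply Theorem 4.1. We have $\alpha_0=0$ and $2\alpha_k\le\min\{2/3,2^{k+2}/m\}$. Moreover, $\alpha_k=1/3$ exactly when $2^k\ge2+m/6$. ∎

**Remark 4.3** (Comparison with a center). A center that sees all observations and chooses all actions needs $\log_2(Nm)+O(1)$ periods for the optimal rate.

For the upper bound, it runs Algorithm 1 as a single player of dimension $Nm$. This is valid because the analysis uses only the estimates of Lemma 3.1 and the smoothness and strong monotonicity of $\phi$. No branching steps occur, and the method is a multistage procedure in the spirit of [6]. For the lower bound, give all players the same cost and the same noise, taken from the one-player instance of Theorem 4.1 in dimension $Nm$.

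Following each period of the center by a full relay would take $N\log_2(Nm)+O(N)$ periods. Corollary 4.2 shows that the term $N\log_2m$ is unavoidable, while the term $N\log_2N$ can be removed. In particular, players with scalar decisions need between $2N$ and $19N$ periods.

## 5 Conclusions

Without information exchange, uniformly consistent learning takes exactly $N$ periods, and learning at the optimal rate takes $N\log_2m+O(N)$ periods. Larger batches cannot lower these counts. Once the second count is reached, further periods do not improve the error exponent.

The results are asymptotic in the batch size. The constants and the required batch size grow at least exponentially with the size of the game, so Algorithm 1 establishes what is possible and is not a practical replacement for SDL. It also relies on a common timetable and on all players following it. Determining the exact term of order $N$, and the number of periods needed with batches of size polynomial in $Nm$, remain open problems.
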